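# More Blows Buy Less Than Expected: A Square-Root Bound on Removing Protected Attributes with Many Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection methods remove a protected attribute from an embedding by deleting dimensions. One well-chosen projection forces every linear classifier to misclassify about $m/d$ points, where $d$ is the dimension and $m$ is the size of the smaller class. We ask what $k$ projections can guarantee. The centerflat conjecture of discrete geometry would give $\Omega(km/d)$ misclassifications. We prove that in high dimension no method can guarantee more than $O(\sqrt{k}\,\ln^{5/2}k\cdot m/d)$.

Our hard inputs have at most two nonzero coordinates per point, and for all such inputs we give a method that guarantees $\Omega(\sqrt{k}\,m/d)$. The exponent $1/2$ is therefore exact for this class and is a ceiling for arbitrary data. It follows that the centerflat conjecture overestimates the achievable depth by a factor $k^{1/2-o(1)}$, and by a factor $(\ln d)^{1/2-o(1)}$ in terms of the dimension.

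## 1 Introduction

Embeddings often encode attributes that a downstream system should not use. A common remedy is to project along a few directions, so that a linear classifier can no longer recover the attribute. Every projection also destroys other information. It is therefore important to know how much protection each further projection buys.

Iterative nullspace projection (Ravfogel et al., 2020, INLP) uses many projections. Haghighatkhah et al. (2022) found experimentally that one targeted projection does the same job, and that the later INLP projections act like random ones. They also determined the worst-case value of one projection. Their Tukey Median Projection (TMP) always forces $\lceil m/(d+1)\rceil$ misclassifications, and on some inputs no projection forces more than $\lceil m/d\rceil$.

This leaves open the worst-case value of many projections. The natural guess is that each projection contributes another $\Theta(m/d)$ misclassifications. This is what happens for the simplex, the worst input for one projection. It would follow for all inputs from the centerflat conjecture of Bukh, Matoušek and Nivasch (2010).

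In this paper we show that the guess is wrong by a power of $k$. Call a point *2-sparse* if it has at most two nonzero coordinates. For $k\ge2$ and $\ln d\ge k\ln^5k$ we prove that

1. there are 2-sparse inputs on which no $k$ projections force more than $O(\sqrt{k}\,\ln^{5/2}k\cdot m/d)$ misclassifications;
2. on every 2-sparse input, some $k$ projections force at least $\sqrt{k}\,m/(10d)$ misclassifications.

Multiplying the guarantee of TMP by $s$ thus takes $s^{2-o(1)}$ projections. The first statement is our main result. It holds for every linear map with a kernel of dimension at most $k$, however that map is computed.

## 2 Related Work

Haghighatkhah et al. (2021) study projections that destroy the separability of one attribute and preserve that of others. Ravfogel et al. (2022) find the subspace to remove by solving a minimax game. Belrose et al. (2023) show that equal class means prevent any linear predictor from beating a constant one under a convex loss. The number of misclassifications is not a convex loss, so their theorem does not answer our question. Aimoldin et al. (2026) bound the benefit of extra deletions when the direction to remove is estimated from noisy data. Our bound holds even when the input is known exactly.

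Misclassifications after projection are governed by the depth of flats. The *depth* of a flat is the smallest fraction of the points in a closed halfspace that contains it. The centerpoint theorem (Rado, 1947) gives a point of depth at least $1/(d+1)$ for every finite set in $\mathbb R^d$. Bukh et al. (2010) suggested that there is always a $j$-flat of depth $(j+1)/(j+d+1)$, up to $O(1)$ points, and proved this for $j=d-2$. Magazinov and Pór (2018) improved the elementary lower bound $1/(d-j+1)$ by a term of lower order. The work of Klartag (2010) gives depth close to $1/2$ when the codimension is fixed. In the other direction, the simplex gives the upper bound $(j+1)/(d+1)$, and Bukh and Nivasch (2012) obtain $2/(d+2)$ for lines. These upper bounds have the conjectured order of magnitude.

Our proof borrows several standard tools:

- Lemma 1 uses the sequential coupling of Marton (1986).
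- Lemma 2 counts colorings of a random graph, in the spirit of the entropy inequalities of Backhausz and Szegedy (2018).
- Lemma 3 is a volume argument. Linial and Novik (2006) used one to bound the neighborliness of symmetric polytopes.
- Lemma 4 uses the binary separating system and clustering by random centers (Călinescu et al., 2005).
- Lemma 5 uses barycentric spanners (Awerbuch and Kleinberg, 2008).

To our knowledge, the entropy bound of Lemma 4 and its combination with Lemma 2 are new.

## 3 Projection Bounds

The input consists of two finite multisets $P^-,P^+\subset\mathbb R^d$, the smaller of which has $m$ points. The projection along a unit vector $w$ maps $p$ to $p-(p\cdot w)w$. A sequence of $k$ projections is a linear map whose kernel has dimension at most $k$. A linear classifier labels each point by thresholding an affine function. We judge a map by the number of misclassifications of the best linear classifier on its output.

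### 3.1 Blockwise Median Projection

TMP makes the Tukey medians of the two classes coincide. For 2-sparse inputs we can use many medians at once. We split the coordinates into about $\sqrt k$ blocks and group the points of each class by the pair of blocks that supports them. We then project so that the medians of all groups coincide.

**Analysis.** There are at most about $k$ groups. Each lies in a subspace of dimension $O(d/\sqrt k)$, so its median has depth $\Omega(\sqrt k/d)$ within the group. The groups are disjoint, and their contributions add up to $\Omega(\sqrt k\,m/d)$. The exact statement is Theorem 1 in Appendix A.

### 3.2 A Hard Input

Take a sparse random graph with $d$ vertices and average degree about $\Delta$. For every edge $ab$, the class $P^-$ contains $x_{ab}=\mathbf e_a+\mathbf e_b$, the bag-of-words vector of a two-word document. The class $P^+$ sits at the origin. We show that after any $k$ projections some classifier errs on only $O(\Delta^2+k\ln^5k)$ of the $\Theta(\Delta d)$ edges. With the best admissible $\Delta$, this is at most the fraction

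$$\gamma(k,d)=\frac{C}{d}\left(\sqrt k\,\ln^{5/2}k+\frac{k\ln^5k}{\sqrt{\ln d}}\right),\tag{1}$$

where $C$ is an absolute constant.

**Analysis.** Let $U$ be the kernel. We must delete few edges so that no nonzero $z\in U$ is a nonnegative combination of the remaining edge vectors. Deleting the edges at one vertex forces one coordinate of $z$ to vanish. Doing this at $k$ vertices suffices, but it costs $k\Delta$ edges and only gives the linear bound. Two observations lower the cost. We describe them ignoring logarithms.

The first uses only that $z$ is nonnegative and lies in a $k$-dimensional space. Once $z$ is small on $u$ random vertices, the vertices fall into classes such that smallness at one member forces smallness on the whole class. This partition has entropy only about $k/u$.

The second is a property of the random graph. Force $z$ to vanish on $O(\Delta)$ random vertices, at a cost of $O(\Delta^2)$ edges. In any partition of entropy $H$, a typical class then contains a vertex with only $O(H)$ neighbors outside the classes of those vertices. Deleting the edges to these neighbors makes $z$ small at that vertex, and hence on its class.

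A further random vertex therefore costs about $k/u$ edges, and doubling $u$ costs about $k$ edges. After $O(\ln k)$ doublings, $z$ is small almost everywhere, which we show to be impossible. The exact statements and proofs are in Appendix B.

This input also gives a rigorous counterpart to the experiments of Haghighatkhah et al. (2022). Projecting away the span of any $k$ edge vectors sends them onto $P^+$ and forces $k$ misclassifications, provided that $|P^+|\ge k$. For our choice of $\Delta$, randomly chosen data directions are thus within a factor $O(\ln^5k)$ of the best $k$ projections.

## 4 Conclusion

We asked how the worst-case guarantee of projection methods grows with the number of projections. In high dimension it grows at most like $k^{1/2+o(1)}$, and for 2-sparse data it grows at exactly this rate. The same bound limits the depth of center flats. The main open question is whether $\Omega(\sqrt k\,m/d)$ misclassifications can be forced on every input.

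## 5 Limitations

**Tightness.** Our bounds match, up to logarithms, only for 2-sparse inputs. For arbitrary inputs we prove the upper bound, and the true growth could be slower still.

**Dimension.** The square-root bound needs $d$ to be exponential in $k$. It rules out general guarantees but gives no numerical prediction for embeddings of today's sizes. Bound (1) improves on the linear bound only when $\ln k$ is at most a small power of $\ln d$.

## 6 Ethics

The guarantees discussed here are far from chance-level accuracy and concern only linear classifiers and binary attributes. They do not certify that a representation is free of bias. In particular, the number of projections applied is not evidence that an attribute has been removed.

## Appendix A: Blockwise Median Projection

**Theorem 1.** *Let $d\ge2$ and $1\le k\le d$. Let $P^-$ and $P^+$ each consist of at least $m$ 2-sparse points in $\mathbb R^d$. Then there are at most $k$ projections after which every linear classifier misclassifies at least $\sqrt k\,m/(10d)$ points.*

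*Proof.* Let $K=\max(2,\lfloor\sqrt k\rfloor)$, so that $\sqrt k/2\le K\le d$. Split the coordinates into $K$ blocks of size at most $2d/K$. Assign each point to a pair of blocks containing its support. This divides each class into at most $\binom K2$ groups.

Each group lies in a coordinate subspace of dimension at most $4d/K$. Apply the centerpoint theorem in that subspace. We obtain a median such that every closed halfspace of $\mathbb R^d$ containing it contains a fraction at least $1/(4d/K+1)\ge K/(5d)$ of the group.

The differences of the medians span a subspace of dimension at most $K(K-1)-1\le k$. Project along an orthonormal basis of it. All medians now have the same image, which a given classifier labels, say, positive. Then some closed halfspace of the original space contains all medians and is labeled entirely positive. It contains a fraction at least $K/(5d)$ of each group of $P^-$, and hence at least $\sqrt k\,m/(10d)$ points of $P^-$. ∎

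## Appendix B: The Square-Root Bound

All implicit constants are absolute. A *$\pi$-random* subset contains each element independently with probability $\pi$. A *sample* consists of independent uniform elements. We write $A+a$ for $A\cup\{a\}$. The entropy of a partition $\mathcal P$ of a finite set $W$ is

$$H(\mathcal P)=\sum_{B\in\mathcal P}\frac{|B|}{|W|}\ln\frac{|W|}{|B|}.$$

### B.1 The Graph

**Lemma 1.** *Let $0<\pi<1/3$. Let $T$ be a $\pi$-random and $R$ a $3\pi$-random subset of a finite set. For every nonempty family $\mathcal A$ of subsets,*

$$\mathbb E\min_{A\in\mathcal A}|A\setminus R|\le\ln\frac1{\Pr[T\in\mathcal A]}.$$

*Proof.* Let $T'$ be distributed as $T$ conditioned on $T\in\mathcal A$. Order the ground set, and let $r_i$ be the probability that $i\in T'$ given the decisions on earlier elements. Take independent uniform $\xi_i\in[0,1]$. Put $i\in T'$ if $\xi_i\le r_i$, and put $i\in R$ if $\xi_i\le3\pi$. Both sets have the right distribution, and

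$$\mathbb E|T'\setminus R|=\sum_i\mathbb E\max(r_i-3\pi,0).$$

Let $\kappa(r)=r\ln\frac r\pi+(1-r)\ln\frac{1-r}{1-\pi}$. By the chain rule for relative entropy, $\ln(1/\Pr[T\in\mathcal A])=\sum_i\mathbb E\,\kappa(r_i)$. The function $\kappa$ is convex and nonnegative, and $\kappa'(3\pi)\ge\ln3>1$. Hence $\kappa(r)\ge\max(r-3\pi,0)$. Since $T'\in\mathcal A$, the lemma follows. ∎

Let $G=(V,E)$ be a graph, $\mathcal P$ a partition of $V$, and $R\subseteq V$. A vertex is *marked* if its class meets $R$. We define $\operatorname{cost}_{\mathcal P,R}(b)$ as the smallest number of unmarked neighbors of any vertex in the class of $b$.

**Lemma 2.** *Let $\Delta$ be a sufficiently large integer and let $d\ge e^{30\Delta^2}$ be even. Put $s_0=d/(20\Delta^2)$. There is a graph $G=(V,E)$ with $d$ vertices and maximum degree at most $8\Delta$ such that:*

- *(G1) $|E|\ge\Delta d/4$.*
- *(G2) Every set of $s\le s_0$ vertices spans at most $2s$ edges.*
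- *(G3) For every partition $\mathcal P$ of $V$, a $(6\Delta/d)$-random set $R\subseteq V$ satisfies*

$$\mathbb E\sum_{b\in V}\operatorname{cost}_{\mathcal P,R}(b)\le16\,d\,H(\mathcal P)+2\sqrt d.$$

*Proof.* Let $G_0$ be a random bipartite graph with two sides of size $d/2$ and edge probability $\pi=2\Delta/d$. Write $N_0(b)$ for the neighborhood of $b$ in $G_0$. Call $b$ *heavy* if $|N_0(b)|>8\Delta$. We obtain $G$ by deleting all edges at heavy vertices.

*(G1).* With probability at least $0.99$, the graph $G_0$ has at least $\Delta d/3$ edges. By the exponential Markov inequality, an edge that is present is deleted with probability at most $2e^{(e-1)\Delta-8\Delta}\le2e^{-6\Delta}$. So (G1) holds with probability at least $0.98$.

*(G2).* The probability of failure is at most

$$\sum_{1\le s\le s_0}\binom ds\binom{\lfloor s^2/4\rfloor}{2s}\pi^{2s}\le\sum_{1\le s\le s_0}\left(\frac{e^3\Delta^2s}{16d}\right)^s\le\sum_{s\ge1}\left(\frac{e^3}{320}\right)^s<0.07.$$

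*(G3).* Let $M=\lfloor e^\Delta\rfloor$. For a coloring $\chi:V\to\{0,\dots,M\}$, let $H(\chi)$ be the entropy of the partition into color classes. The *pattern* of a vertex set is the multiset of its colors. There are at most $(M+2)^{8\Delta}\le e^{9\Delta^2}$ patterns of size at most $8\Delta$.

A *scheme* consists of a side $V'$, a coloring $\chi$, and nonempty families $\mathcal A_1,\dots,\mathcal A_M$ of subsets of the other side. Each family consists either of all subsets, or of all subsets whose pattern belongs to some list of patterns of size at most $8\Delta$. Given $V'$ and $\chi$, there are at most $\exp(e^{10\Delta^2})\le\exp(d^{1/3})$ choices for the families.

Put $y_i=\ln(1/\Pr[T\in\mathcal A_i])$, where $T$ is a $\pi$-random subset of the other side, and put

$$Y=\sum_{b\in V',\ \chi(b)\ne0}y_{\chi(b)}.$$

The scheme is *realized* if $N_0(b)\in\mathcal A_{\chi(b)}$ for all $b$ in this sum. The neighborhoods on one side are independent, so this has probability $e^{-Y}$.

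At most $e^{dH(\chi)}$ colorings have the same color class sizes as $\chi$. Hence $\sum_\chi e^{-dH(\chi)}\le(d+1)^{M+1}$. By the union bound, except with probability at most $2(d+1)^{M+1}\exp(d^{1/3}-\sqrt d)<0.01$, every realized scheme satisfies

$$Y\le dH(\chi)+\sqrt d.\tag{2}$$

Fix a graph satisfying (G1), (G2) and (2), and let $\mathcal P$ be a partition. Give distinct nonzero colors to its classes of size at least $e^{-\Delta}d$, and color $0$ to all other vertices. Let $\beta d$ be the number of vertices of color $0$. Then $\beta\Delta\le H(\mathcal P)$ and $H(\chi)\le H(\mathcal P)$. The vertices of color $0$ have total cost at most $8\Delta\beta d\le8dH(\mathcal P)$.

Now fix a side $V'$ and a color $i\ne0$, and let $B=V'\cap\chi^{-1}(i)$. If $B$ is empty or contains a heavy vertex, let $\mathcal A_i$ consist of all subsets. Heavy vertices are isolated in $G$, so in this case all costs on $B$ are zero.

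Otherwise let $\mathcal A_i$ consist of the subsets with the same pattern as $N_0(b')$ for some $b'\in B$. For each $A\in\mathcal A_i$ there is a color-preserving bijection from such an $N_0(b')$ to $A$. A vertex is marked whenever its image lies in $R$ and has nonzero color. Thus, for $b\in B$,

$$\operatorname{cost}_{\mathcal P,R}(b)\le\min_{A\in\mathcal A_i}|A\setminus R|+|R\cap\chi^{-1}(0)|.$$

By Lemma 1 the expectation is at most $y_i+6\Delta\beta$. The scheme just defined is realized, so (2) applies. Summing over both sides, the vertices of nonzero color have expected total cost at most $2dH(\mathcal P)+2\sqrt d+6dH(\mathcal P)$. Adding the vertices of color $0$ gives (G3). ∎

### B.2 Nonnegative Vectors in a Small Subspace

The next two lemmas do not involve the graph. Let $W$ be a finite nonempty set. Let $Q\subseteq[0,1]^W$ be a compact convex set that contains $0$ and lies in a subspace of dimension at most $k$. Fix $0<\eta<1$ and put $\lambda=3(k+1)$. For $A\subseteq W$, let

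$$|z|_A=\max\bigl(\{\eta\}\cup\{z_a:a\in A\}\bigr).$$

We say that $A$ *controls* $Z$ if $|z|_Z\le\lambda|z|_A$ for all $z\in Q$.

**Lemma 3.** *There is a family $\mathcal Z$ of at most $(3/\eta)^k$ subsets of $W$ such that every $A\subseteq W$ is contained in a set $Z(A)\in\mathcal Z$ that it controls.*

*Proof.* Let $\mathcal N$ be a maximal $\eta$-separated subset of $Q$ in the maximum norm. Comparing volumes in the span of $Q$ gives $|\mathcal N|\le(1+2/\eta)^k\le(3/\eta)^k$. Let $\mathcal Z$ consist of the sets $\{a:y_a\le2\eta\}$ for $y\in\mathcal N$.

Given $A$, let $Q_A$ be the set of $z\in Q$ with $z_a\le\eta$ for all $a\in A$. Let $c$ be the centroid of $Q_A$ in its affine hull. We use the classical fact that a compact convex set of dimension at most $k$ with centroid $c$ contains $c-(z-c)/k$ whenever it contains $z$. All vectors of $Q_A$ are nonnegative, so $z_a\le(k+1)c_a$ for all $z\in Q_A$ and $a\in W$.

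Choose $y\in\mathcal N$ within distance $\eta$ of $c$, and let $Z(A)=\{a:y_a\le2\eta\}$. Then $A\subseteq Z(A)$, and $c_a\le3\eta$ on $Z(A)$. Hence every vector of $Q_A$ is at most $\lambda\eta$ on $Z(A)$. For general $z\in Q$, apply this to $\eta z/|z|_A\in Q_A$. ∎

**Lemma 4.** *Let $A$ be a sample of $u\ge1$ elements of $W$. There is a random partition $\mathcal P$ of $W$, depending on $A$, such that*

$$z_{a'}\le\lambda^4|z|_{A+a}\quad\text{for all }z\in Q\text{ and all }a,a'\text{ in the same class},\tag{3}$$

*and*

$$\mathbb E\,H(\mathcal P)=O\!\left(\frac{k\ln(3/\eta)\ln^2(2u)}u\right).$$

*Proof.* Write $a\sim_Aa'$ if $|z|_{A+a}$ and $|z|_{A+a'}$ are within a factor $\lambda^2$ of each other for all $z\in Q$. This relation is reflexive and symmetric. Let $\rho_A(a)$ be the fraction of $W$ related to $a$. We first bound $h=\mathbb E\ln(1/\rho_A(a))$, where $a$ is uniform and independent of $A$.

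Take a sample $a_0,\dots,a_u$. Write the indices in binary with $g=\lceil\log_2(u+1)\rceil$ digits. For each digit position and each of the two digit values, let $I$ be the set of indices with that digit, and put $Z_I=Z(\{a_j:j\in I\})$. The tuple $\omega=(Z_I)_I$ takes at most $(3/\eta)^{2gk}$ values. Define

$$Z^*=\bigcup_IZ_I,\qquad Z^*_i=\bigcup_{I\not\ni i}Z_I,\qquad C_i=\{a\in Z^*:Z^*_i+a\text{ controls }Z^*\}.$$

These sets depend only on $\omega$.

Let $A^{(i)}=\{a_j:j\ne i\}$. Every index $j\ne i$ differs from $i$ in some digit, so $A^{(i)}\subseteq Z^*_i$. Also, $A^{(i)}$ controls $Z^*_i$, and $A^{(i)}+a_i$ controls $Z^*$. It follows that $a_i\in C_i$. Moreover, for $a,a'\in C_i$ and $z\in Q$,

$$|z|_{A^{(i)}+a'}\le|z|_{Z^*}\le\lambda|z|_{Z^*_i+a}\le\lambda^2|z|_{A^{(i)}+a}.$$

Therefore $\rho_{A^{(i)}}(a_i)\ge|C_i|/|W|$.

A given value of $\omega$ can occur only if the sample lies in the corresponding set $C_0\times\dots\times C_u$. Its probability is thus at most $\prod_i|C_i|/|W|$. Taking logarithms and expectations shows that $(u+1)h$ is at most the Shannon entropy of $\omega$. Hence

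$$h\le\frac{2gk\ln(3/\eta)}{u+1}.\tag{4}$$

To obtain a partition, take an infinite sample $w_1,w_2,\dots$ from $W$. Let $J(a)$ be the first index $j$ with $w_j\sim_Aa$, and let $\mathcal P$ consist of the level sets of $J$. Two elements of a class are related to the same $w_j$, which gives (3).

Consider the probability distribution with $q(1)=1-\frac1{2u}$ and $q(j)=\frac1{2uj(j-1)}$ for $j\ge2$. By Gibbs' inequality, $H(\mathcal P)$ is at most the average over $a\in W$ of

$$\ln\frac1{q(J(a))}\le\frac1u+\mathbf 1[J(a)\ge2]\ln(2u)+2\ln J(a).$$

Given $A$ and $a$, the index $J(a)$ is geometric with success probability $\rho=\rho_A(a)$. So $\Pr[J(a)\ge2]=1-\rho\le\ln(1/\rho)$, and Jensen's inequality gives $\mathbb E\ln J(a)\le\ln(1/\rho)$. Thus $\mathbb E H(\mathcal P)\le1/u+(\ln(2u)+2)h$, and (4) completes the proof. ∎

### B.3 Avoiding the Kernel

In this subsection $k$ is sufficiently large, $\Delta$ is an integer with $\ln^2k\le\Delta\le k$, and $d\ge e^{30\Delta^2}$ is even. Let $G=(V,E)$ be the graph of Lemma 2, and let $U\subseteq\mathbb R^V$ be any subspace of dimension at most $k$.

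For $F\subseteq E$, let $\operatorname{cone}(F)$ be the set of nonnegative combinations of the vectors $x_{ab}=\mathbf e_a+\mathbf e_b$ with $ab\in F$. In such a combination $z$, the coefficient of $x_{ab}$ is at most $z_a$. Hence

$$z_b\le\sum_{a:\,ab\in F}z_a\qquad\text{for all }z\in\operatorname{cone}(F),\ b\in V.\tag{5}$$

Let $\mathcal C$ be the polyhedral cone of nonnegative $z\in U$ that satisfy

$$z_b\le\sum_{a:\,ab\in E\setminus D}z_a\qquad\text{for every }b\in V\text{ and every set }D\text{ of at most 7 edges at }b.\tag{6}$$

We first show that the vectors of $\mathcal C$ are spread out.

**Lemma 5.** *There are a set $W\subseteq V$ with $|V\setminus W|\le d/k^{10}$ and a number $\varepsilon\in(0,1)$ with $\ln(1/\varepsilon)=O(\ln^2k)$ such that the following holds. For every nonzero $z\in\mathcal C$, the maximum $\mu=\max_{a\in W}z_a$ is positive, and at least $s_0/2$ vertices $a\in W$ have $z_a>\varepsilon\mu$.*

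*Proof.* View each vertex as a coordinate functional on $U$. We repeat the following step $r=\lfloor d/k^{11}\rfloor\ge d/k^{12}$ times. Among the remaining vertices, choose a basis of the span of their functionals with the largest absolute determinant, and remove it. Let $W$ be what is left. Then $|V\setminus W|\le rk\le d/k^{10}\le s_0/2$. By Cramer's rule, every functional of $W$ is a combination of each removed basis with coefficients in $[-1,1]$.

Let $z\in\mathcal C$ be nonzero. For $\theta>0$, put $L(\theta)=\{a\in V:z_a>\theta\}$. By (6) and the degree bound, every vertex of $L(\theta)$ has at least 8 neighbors in $L(\theta/(8\Delta))$. The latter set contains $L(\theta)$, so it spans at least $4|L(\theta)|$ edges. Applying (G2) repeatedly gives

$$\bigl|L\bigl(\theta/(8\Delta)^j\bigr)\bigr|\ge\min\bigl(2^j|L(\theta)|,\,s_0\bigr)\qquad\text{for all }j\ge0.\tag{7}$$

In particular, $z$ has at least $s_0$ positive coordinates, so $\mu>0$.

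Each removed basis contains a vertex with $z_a\ge\mu/k$. Hence $|L(\mu/(2k))|\ge r$. Put $j=\lceil12\log_2k\rceil$ and $\varepsilon=(8\Delta)^{-j}/(2k)$. Then (7) gives $|L(\varepsilon\mu)|\ge s_0$, and at least $s_0/2$ of these vertices lie in $W$. ∎

We can now prove our main result.

**Theorem 2.** *Let $k$, $\Delta$, $d$ and $G$ be as above. For every subspace $U\subseteq\mathbb R^V$ of dimension at most $k$, there is a set $S\subseteq E$ with*

$$|S|=O(\Delta^2+k\ln^5k)\qquad\text{and}\qquad U\cap\operatorname{cone}(E\setminus S)=\{0\}.$$

*Proof.* Take $W$ and $\varepsilon$ from Lemma 5. Let $Q$ consist of the restrictions to $W$ of those $z\in\mathcal C$ that are at most $1$ on $W$. This is a polytope satisfying the assumptions of Section B.2. We set

$$\ell=\lceil4\log_2k\rceil,\qquad\Lambda=8\Delta\lambda^8,\qquad\eta=\frac{\varepsilon}{\lambda\Lambda^\ell}.$$

Note that $\ln(3/\eta)=O(\ln^2k)$.

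*Step 1: choosing the edges.* For $i=0,\dots,\ell$, take a sample $A_i$ of $2^i$ elements of $W$, together with its partition $\mathcal P_i$ from Lemma 4. Let $R\subseteq V$ be $(6\Delta/d)$-random. The set $R$ and the pairs $(A_i,\mathcal P_i)$ are mutually independent. Extend each $\mathcal P_i$ to $V$ by adding $V\setminus W$ as one class. This raises its entropy by at most the binary entropy of $k^{-10}$, which is at most $2k^{-5}$.

Let $S_0$ consist of the following edges:

- all edges at vertices of $R\cup A_0$;
- for each $i<\ell$ and $b\in A_{i+1}$, the edges from $b'$ to its unmarked neighbors, where $b'$ is a vertex in the class of $b$ that attains $\operatorname{cost}_{\mathcal P_i,R}(b)$.

Since $|W|\ge d/2$, independence and (G3) give

$$\mathbb E|S_0|\le8\Delta(6\Delta+1)+\sum_{i<\ell}2^{i+2}\bigl(16\,\mathbb EH(\mathcal P_i)+2d^{-1/2}\bigr).$$

For $i<\ell$ we have $2^i\le k^4\le\sqrt d$. By Lemma 4, each term of the sum is $O(k\ln^4k)$. Hence $\mathbb E|S_0|=O(\Delta^2+k\ln^5k)$.

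We fix an outcome with three properties:

- (a) $|S_0|\le2\,\mathbb E|S_0|$.
- (b) $R\subseteq W$.
- (c) $|W\setminus Z(A_\ell)|<s_0/2$.

Property (a) fails with probability at most $1/2$, and (b) fails with probability at most $6\Delta/k^{10}$. If (c) fails, then $A_\ell$ lies in a member of $\mathcal Z$ that misses a fraction at least $1/(40\Delta^2)$ of $W$. This has probability at most

$$(3/\eta)^k\exp\!\left(-\frac{2^\ell}{40\Delta^2}\right)\le\exp\!\left(O(k\ln^2k)-\frac{k^2}{40}\right).$$

For large $k$ these probabilities sum to less than one, so such an outcome exists.

*Step 2: $\mathcal C\cap\operatorname{cone}(E\setminus S_0)=\{0\}$.* Suppose that $z$ is a nonzero vector in this intersection. Scale it so that its maximum on $W$ is $1$. Its restriction to $W$ then lies in $Q$. Since $z$ vanishes on $R\cup A_0$, we have $|z|_{A_0}=\eta$.

Fix $i<\ell$. By (b), every vertex $a$ that is marked for $\mathcal P_i$ lies in $W$. It shares its class with a vertex of $R$, where $z$ vanishes. So (3) gives $z_a\le\lambda^4|z|_{A_i}$.

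Let $b\in A_{i+1}$, and let $b'\in W$ be the vertex chosen for it. In $E\setminus S_0$, all neighbors of $b'$ are marked. By (5) and then (3),

$$z_{b'}\le8\Delta\lambda^4|z|_{A_i},\qquad z_b\le\lambda^4|z|_{A_i+b'}\le\Lambda|z|_{A_i}.$$

Thus $|z|_{A_{i+1}}\le\Lambda|z|_{A_i}$ for all $i<\ell$. Since $A_\ell$ controls $Z(A_\ell)$, the vector $z$ is at most $\lambda\Lambda^\ell\eta=\varepsilon$ on $Z(A_\ell)$. By (c), fewer than $s_0/2$ vertices of $W$ have $z_a>\varepsilon$. This contradicts Lemma 5.

*Step 3: removing assumption (6).* Let $\Gamma$ be the set of $z\in U\cap\operatorname{cone}(E\setminus S_0)$ with $\sum_az_a=1$. If $\Gamma$ is empty, take $S=S_0$. Otherwise $\Gamma$ is a convex set in an affine space of dimension at most $k-1$. By Step 2, none of its points satisfies all inequalities (6).

Helly's theorem states that if finitely many convex sets in such a space have no common point, then at most $k$ of them have none. So there are at most $k$ inequalities (6) that no point of $\Gamma$ satisfies simultaneously. Add their sets $D$ to $S_0$ and call the result $S$. Then $|S|\le|S_0|+7k$. By (5), every vector of $\operatorname{cone}(E\setminus S)$ satisfies these inequalities. Hence this cone misses $\Gamma$, and it meets $U$ only in $0$. ∎

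### B.4 Consequences

Recall the fraction $\gamma(k,d)$ from (1), where $C$ is a sufficiently large constant.

**Corollary 1.** *Let $2\le k\le d$ and $n\ge m\ge d^2$. There are multisets $P^-$ of $m$ points and $P^+$ of $n$ points in $\mathbb R^d$, all 2-sparse, with the following properties.*

1. *After any linear map whose kernel has dimension at most $k$, some linear classifier is correct on all of $P^+$ and misclassifies at most $\gamma(k,d)\,m$ points of $P^-$.*
2. *Every $(k-1)$-flat lies in a closed halfspace containing at most $\gamma(k,d)\,m$ points of $P^-$.*

*Both properties survive all sufficiently small perturbations of the points. In particular, they also hold for sets in general position.*

*Proof.* We may assume that $\gamma=\gamma(k,d)<1$. We first find a set $X$ of at most $d^2$ 2-sparse vectors such that every subspace $U$ of dimension $k$ misses $\operatorname{conv}(X\setminus S)$ for some $S$ with $|S|\le\gamma|X|/2$.

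Let $d'$ be the largest even number that is at most $d$, and put

$$\Delta=\Bigl\lfloor\min\bigl(\sqrt k\,\ln^{5/2}k,\ \sqrt{(\ln d')/30}\bigr)\Bigr\rfloor.$$

Suppose that $k$ is large and $\Delta\ge\ln^2k$. Then also $\Delta\le k$. Let $X\subset\mathbb R^{d'}\subseteq\mathbb R^d$ consist of the edge vectors of $G$, and apply Theorem 2 to $U\cap\mathbb R^{d'}$. By (G1),

$$\frac{|S|}{|X|}=O\!\left(\frac{\Delta}{d}+\frac{k\ln^5k}{\Delta d}\right),$$

which is at most $\gamma/2$ for large $C$. The convex hull of $X\setminus S$ lies in the cone and does not contain $0$, so it misses $U$.

In the remaining cases $\gamma\ge2k/d$, again for large $C$. We then take $X=\{\mathbf e_1,\dots,\mathbf e_d\}$ and let $S$ correspond to $k$ coordinates that determine the vectors of $U$.

The largest distance from $U$ to $\operatorname{conv}(X\setminus S)$, over all $S$ of the allowed size, is positive and continuous in $U$. The set of $k$-dimensional subspaces is compact, so this distance is always at least some $\delta>0$.

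Distribute $P^-$ as evenly as possible over $X$, and place $P^+$ at the origin. We allow every point to be moved by less than $\delta/2$. Given $U$, discard the points of $P^-$ that belong to the best set $S$. There are at most $|S|\lceil m/|X|\rceil\le\gamma m$ of them.

Project orthogonally onto $U^\perp$. The convex hull of the remaining points of $P^-$ is then disjoint from the closed ball of radius $\delta/2$ around the origin, which contains the image of $P^+$. Hence a hyperplane parallel to $U$ strictly separates these points from $U\cup P^+$. The first property follows by choosing $U$ to contain the kernel. The second follows by choosing $U$ to contain the flat. ∎

We finally compare the bounds. If $\ln d\ge k\ln^5k$, then $\gamma(k,d)=O(\sqrt k\,\ln^{5/2}k/d)$. For 2-sparse inputs this matches Theorem 1 up to a factor $O(\ln^{5/2}k)$. The centerflat conjecture predicts a $(k-1)$-flat of depth $k/(k+d)$, which is too large by a factor $\Omega(\sqrt k/\ln^{5/2}k)$. For large $d$ and $k=\lfloor\ln d/(\ln\ln d)^5\rfloor$, this factor is $\Omega\bigl(\sqrt{\ln d}/(\ln\ln d)^5\bigr)$.
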